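# A SHORT PROOF OF ASYMPTOTIC STATISTICAL EQUIVALENCE FOR SCALAR ERGODIC DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Dalalyan and Reiß (2006) studied long records of a stationary scalar diffusion with unit diffusion coefficient and an unknown, uniformly mean-reverting drift of at most linear growth. They proved asymptotic equivalence with a Gaussian shift on shrinking neighbourhoods of a given drift, and with a mixed Gaussian experiment for drifts that lie in a Hölder class of order larger than 1/2 on a compact interval and are known elsewhere. Both theorems are derived here, under their original assumptions and with their original rates, from one inequality for the Le Cam distance. The inequality is obtained by reweighting the drift along a path of infinite length so that the observed information takes a prescribed value. The only drift estimator needed is a histogram.

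*2020 Mathematics Subject Classification.* 62B15, 62G20, 62M05, 60J55.
*Key words and phrases.* Le Cam distance, ergodic diffusion, local time, Girsanov transformation, mixed Gaussian white noise.

## 1. INTRODUCTION

When the Le Cam distance between two statistical experiments is small, every decision problem with bounded loss has nearly the same attainable risks in both. Brown and Low (1996) and Nussbaum (1996) showed that nonparametric regression and density estimation are close to Gaussian white noise in this sense. Many later proofs follow Nussbaum's plan. One first treats a small neighbourhood of a known parameter. One then splits the data and replaces each part in turn by Gaussian observations, using the other part to locate the neighbourhood.

For diffusions observed over a long time, Delattre and Hoffmann (2002) treated a null recurrent model and Dalalyan and Reiß (2006) the ergodic one. Dalalyan and Reiß (2007) obtained a multidimensional local result by discretising space. That argument requires Hölder smoothness and sup-norm neighbourhoods with compactly supported perturbations, so it does not recover the full scalar theorem. Genon-Catalot and Larédo (2014) compare diffusions with their Euler schemes. We know of no proof of the two scalar ergodic theorems other than the original one, and the purpose of this paper is to give a simpler one.

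The model is
$$dX_t=b(X_t)\,dt+dW_t,\qquad t\in[0,T], \tag{1.1}$$
where $W$ is a Brownian motion and, for fixed $C,A,\gamma>0$, the drift belongs to
$$\Sigma:=\big\{b\in \mathrm{Lip}_{\rm loc}(\mathbb R)\ \big|\ |b(x)|\le C(1+|x|)\text{ for all }x,\ \ b(x)\operatorname{sgn}(x)\le-\gamma\text{ for }|x|>A\big\}.$$
The initial value $X_0$ is independent of $W$ and has the invariant density
$$\mu_b(x)=C_b\exp\Big(2\int_0^x b(y)\,dy\Big). \tag{1.2}$$
The local theorem compares (1.1), for $b$ near $b_0$ and $\mu_b$ near a density $\mu_0$, with
$$dZ_x=b(x)\sqrt{\mu_0(x)}\,dx+T^{-1/2}dB_x,\qquad x\in\mathbb R. \tag{1.3}$$
The global theorem concerns drifts that are known outside a compact interval $I$ and uniformly Hölder of order $\beta>1/2$ on $I$. It compares (1.1) with the pair
$$U_x=\sqrt{\mu_b(x)}+T^{-1/4}(\tilde B_x+\xi),\qquad dZ_x=b(x)U_x\,dx+T^{-1/2}dB_x,\qquad x\in I. \tag{1.4}$$
Here $B,\tilde B$ are two-sided Brownian motions, $\xi\sim N(0,1)$, and the three are independent. These are Theorems 2.16 and 3.5 of Dalalyan and Reiß (2006), and Theorems 2.5 and 3.3 below.

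We obtain both from Proposition 2.4, by two choices of a weight process. In the local case we keep the threshold on the local time introduced by Dalalyan and Reiß, and we arrive at the same integral as they do. Letting the path run beyond time $T$, however, makes their auxiliary Gaussian process and the two compound experiments built on it unnecessary. The remaining local time bound follows from the Itô–Tanaka formula, without transition densities or semigroups.

The larger saving is in the global case. The original proof passes through more than ten intermediate experiments. It needs estimators of $b$ and $\sqrt T$-consistent estimators of $\mu_b$, with countable ranges, in both the diffusion and the Gaussian model. We reach the random design $U^2$ with a single weight, so that the whole path is replaced at once. There are two intermediate experiments, the drift is never estimated from Gaussian data, and no $\sqrt T$-consistent smooth density estimator is constructed.

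Several ingredients are borrowed. The identification of a Gaussian likelihood through its quadratic variation, and the simulation of $U$ from an estimator, come from Dalalyan and Reiß (2006). The fact that position and local time along an infinite recurrent path sweep out Lebesgue measure on a half-plane is used by Aïdékon, Hu, and Shi (2020) to construct a white noise. Adapted weights that stabilise a quadratic variation are familiar in sequential inference, see for instance Hadad et al. (2021). The martingale representation of local time is classical, see Kutoyants (2003).

Section 2 contains the basic inequality and the local theorem, Section 3 the global theorem, and Section 4 two by-products. The Appendix, which does not depend on the other sections, proves the bounds for the local time and the histogram.

We write $a\lesssim a'$ if $a\le Ka'$ for a constant $K$ that depends only on $C,A,\gamma$ and, in the global setting, on the constants $D,\Lambda,\beta$ of Definition 3.1. The relation $a\asymp a'$ means $a\lesssim a'\lesssim a$. We denote by $\|\cdot\|_p$ the $L^p$-norm of a random variable under the parameter $b$.

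## 2. LOCAL EQUIVALENCE

**2.1. The general idea.** Fix $b_0\in\Sigma$ and write $h=b-b_0$ throughout. The quadratic term of the diffusion log-likelihood is $\int_0^Th^2(X_t)\,dt$, which is random. If the signal $h(X_t)$ is multiplied by a known adapted weight $w_t$, $t\geq 0$, this term becomes $\int_0^\infty h^2(X_t)w_t^2\,dt$. Since the path returns to every level indefinitely, we can choose $w$ so that the last integral equals $T\int h^2\mu_0$ for all $h$ simultaneously. The weighted experiment is then exactly a Gaussian shift. The original experiment has the weight $\mathbb 1_{[0,T]}$, and Girsanov's theorem gives the cost of changing the weight.

**2.2. Local experiments.**

**2.1. Definition.** *For $b_0\in\Sigma$, a probability density $\mu_0$ and $\varepsilon,\eta,\zeta>0$, let $\Sigma_{\varepsilon,\eta,\zeta}(b_0,\mu_0)$ consist of all $b\in\Sigma$ with*
$$\int h^2\sqrt{\mu_b}\le\varepsilon^2,\qquad\int h^2|\mu_b-\mu_0|\le\eta^2,\qquad\int|\mu_b-\mu_0|\le\zeta .$$

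**2.2. Definition.** *With this parameter set, $\mathbb E_1$ is the experiment of observing the stationary diffusion (1.1), and $\mathbb F_1$ is that of observing (1.3).*

To cover the global problem as well, we allow for data that are available at time zero.

**2.3. Definition.** *Let $\Theta\subset\Sigma$. Let $V$ be a random element of a Polish space which has $X_0$ as a component. For $b\in\Theta\cup\{b_0\}$, assume that its law $\pi_b$ gives $X_0$ the density $\mu_b$ and has a positive density $p_b$ with respect to $\pi_{b_0}$. Let $\sigma(x)=\sigma(V,x)$ be jointly measurable, with $\int(1+h^2)\sigma^2<\infty$ for all $b\in\Theta$ and all values of $V$.*

*In the experiment $\mathbb E^V$ we observe $V$ and the solution of (1.1). In $\mathbb F^V$ we observe $V$ and*
$$dZ_x=b(x)\sigma(x)\,dx+T^{-1/2}dB_x,\qquad x\in\mathbb R .$$
*The parameter set is $\Theta$, and $W$ and $B$ are independent of $V$.*

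We compare these experiments on a reference space $(\Omega,\mathcal A,\mathbf P)$. It carries $V\sim\pi_{b_0}$, an independent Brownian motion $W$, and the stationary solution of $dX_t=b_0(X_t)dt+dW_t$ for all $t\ge0$. The filtration is the usual augmentation of the one generated by $V$ and $W$.

Let $L_t^y$ be the jointly continuous local time of $X$. Almost surely, for all Borel functions $\phi\ge0$ and all $0\le s<t\le\infty$,
$$\int_s^t\phi\big(X_r,L_r^{X_r}\big)\,dr=\int_{\mathbb R}\int_{L_s^y}^{L_t^y}\phi(y,l)\,dl\,dy . \tag{2.1}$$
This is the extended occupation time formula (Revuz and Yor 1999, Theorem VI.1.7 and Exercise VI.1.15), followed by the substitution $l=L_r^y$. It holds path by path, so $\phi$ may be random.

By Lemma 5.1, $L_t^y/t\to\mu_{b_0}(y)>0$ in $L^1(\mathbf P)$. Monotonicity in $t$ and Fubini's theorem show that, almost surely, $L_\infty^y=\infty$ for almost every $y$.

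**2.3. Likelihood ratio and comparison of experiments.** Let $\Delta$ be the Le Cam distance and put $\|P-Q\|_{TV}=\sup_E|P(E)-Q(E)|$. We use four standard facts.

**(a)** For experiments on one sample space, $\Delta\le\sup_b\|P_b-Q_b\|_{TV}$. Pinsker's inequality states that $2\|P-Q\|_{TV}^2\le \mathrm{KL}(P,Q):=\int\log(dP/dQ)\,dP$.

**(b)** Two dominated experiments are equivalent if their likelihood processes have the same finite-dimensional laws under the respective dominating probability measures (Strasser 1985, Corollary 25.9).

**(c)** Suppose that an independent observation with law $\nu_b$ is adjoined to an experiment, and that $\hat\nu$ is a probability measure computed from the original data. Then the distance between the two experiments is at most $\sup_b\mathbf E_b\|\hat\nu-\nu_b\|_{TV}$. Indeed, one discards the extra observation in one direction and draws it from $\hat\nu$ in the other.

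**(d)** For a progressively measurable process $u$ with $\int_0^\infty u_t^2dt<\infty$, put
$$\mathcal E(u)=\exp\Big(\int_0^\infty u_t\,dW_t-\frac12\int_0^\infty u_t^2\,dt\Big),\qquad W^u_t=W_t-\int_0^tu_s\,ds .$$
If $\mathbf E[\mathcal E(u)\mid V]=1$, then under $p_b(V)\mathcal E(u)\cdot\mathbf P$ we have $V\sim\pi_b$, and $W^u$ is a Brownian motion of the filtration, hence independent of $V$. The condition holds if $\int_0^\infty u_t^2dt$ is bounded by a finite function of $V$. These are the theorems of Girsanov and Novikov (Revuz and Yor 1999, Section VIII.1), the latter applied on the events where that function is at most $n$.

Expanding the squares gives
$$\log\frac{\mathcal E(v)}{\mathcal E(u)}=\int_0^\infty(v_t-u_t)\,dW_t^u-\frac12\int_0^\infty(v_t-u_t)^2\,dt . \tag{2.2}$$

Set $\chi_t=\mathbb 1_{\{t\le T\}}$ and $\bar{\mathbf P}_b=p_b(V)\,\mathcal E(\chi h(X))\cdot\mathbf P$. By the likelihood formula for diffusions (Liptser and Shiryaev 2001, Theorem 7.7), this density is the likelihood ratio of $b$ against $b_0$ in $\mathbb E^V$. Hence the family $(\bar{\mathbf P}_b)_{b\in\Theta}$ is equivalent to $\mathbb E^V$. Under $\bar{\mathbf P}_b$, the path is stationary with drift $b$ up to time $T$ and continues with drift $b_0$. Since $\bar{\mathbf P}_b\sim\mathbf P$, the almost sure statements above remain valid under $\bar{\mathbf P}_b$.

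**2.4. Proposition.** *Let $w$ and $g$ be progressively measurable processes that do not depend on $b$, with $g$ bounded. Suppose that, almost surely,*
$$\int_0^\infty f(X_t)\,w_t^2\,dt=T\int f(y)\,\sigma^2(y)\,dy\qquad\text{for all Borel }f\ge0 . \tag{2.3}$$
*Then*
$$\Delta(\mathbb E^V,\mathbb F^V)^2\le\frac14\sup_{b\in\Theta}\bar{\mathbf E}_b\int_0^\infty(\chi_t-w_t)^2\big(h(X_t)-g_t\big)^2\,dt . \tag{2.4}$$

*Proof.* Put
$$u=\chi\,h(X),\qquad a=(\chi-w)g,\qquad v=a+w\,h(X).$$
By (2.3), both $\int_0^\infty a_t^2dt$ and $\int_0^\infty v_t^2dt$ are bounded by finite functions of $V$. So $\bar{\mathbf Q}_b=p_b(V)\mathcal E(v)\cdot\mathbf P$ and $\bar{\mathbf Q}_{b_0}=\mathcal E(a)\cdot\mathbf P$ are probability measures. From (2.2) and (2.3) we obtain
$$\frac{d\bar{\mathbf Q}_b}{d\bar{\mathbf Q}_{b_0}}=p_b(V)\exp\Big(M(h)-\frac T2\int h^2\sigma^2\Big),\qquad M(f):=\int_0^\infty f(X_t)\,w_t\,dW_t^a . \tag{2.5}$$

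Let $f$ be a linear combination of functions $b-b_0$, $b\in\Theta$. The quadratic variation of $M(f)$ is $T\int f^2\sigma^2$, a function of $V$. Novikov's criterion under $\bar{\mathbf Q}_{b_0}$ therefore shows that $e^{M(f)}$ has conditional mean $\exp(\frac T2\int f^2\sigma^2)$ given $V$. As $M$ is linear, it is conditionally a centred Gaussian process with the same law as $f\mapsto\sqrt T\int f\sigma\,dB$. Thus (2.5) has the law of the likelihood process of $\mathbb F^V$. By (b), the family $(\bar{\mathbf Q}_b)_{b\in\Theta}$ is equivalent to $\mathbb F^V$.

Finally, $u-v=(\chi-w)(h(X)-g)$. We may assume that the right side of (2.4) is finite. The stochastic integral in (2.2) is then centred under $\bar{\mathbf P}_b$, so
$$\mathrm{KL}(\bar{\mathbf P}_b,\bar{\mathbf Q}_b)=\frac12\,\bar{\mathbf E}_b\int_0^\infty(u_t-v_t)^2dt .$$
Now apply (a). $\square$

**2.4. Asymptotic equivalence.**

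**2.5. Theorem.** *For all $T\ge1$, $b_0\in\Sigma$, probability densities $\mu_0$ and $\varepsilon,\eta,\zeta>0$,*
$$\Delta(\mathbb E_1,\mathbb F_1)\lesssim T^{1/4}\varepsilon+T^{1/2}\eta+\zeta .$$
*In particular, if $\varepsilon=o(T^{-1/4})$, $\eta=o(T^{-1/2})$ and $\zeta=o(1)$ as $T\to\infty$, the distance tends to zero uniformly in $b_0$ and $\mu_0$.*

*Proof.* Take $V=X_0$ and $\sigma=\sqrt{\mu_0}$, which is allowed because $\int h^2\mu_0\le\int h^2\mu_b+\eta^2<\infty$. Then $\mathbb E^V=\mathbb E_1$, and (c) with $\hat\nu=\mu_0(x)dx$ gives $\Delta(\mathbb F^V,\mathbb F_1)\le\zeta/2$. Choose
$$g=0,\qquad w_t=\mathbb 1\{L_t^{X_t}\le T\mu_0(X_t)\}.$$
Condition (2.3) follows from (2.1) and $L_\infty^y=\infty$. Applying (2.1) on $[0,T]$ and on $[T,\infty)$, we find
$$\int_0^\infty(\chi_t-w_t)^2h^2(X_t)\,dt=\int h^2(y)\Big[\big(L_T^y-T\mu_0(y)\big)_++\big(T\mu_0(y)-L_T^y\big)_+\Big]dy .$$
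The bracket equals $|L_T^y-T\mu_0(y)|$. By Lemma 5.1, its mean is $\lesssim\sqrt{T\mu_b(y)}+T|\mu_b(y)-\mu_0(y)|$. Hence (2.4) gives $\Delta(\mathbb E^V,\mathbb F^V)^2\lesssim T^{1/2}\varepsilon^2+T\eta^2$. $\square$

## 3. GLOBALISATION

**3.1. Main result.**

**3.1. Definition.** *Let $b_0\in\Sigma$, $D,\Lambda>0$, $I=[-D,D]$ and $\beta\in(0,1]$. The class $\Sigma_0$ consists of all $b\in\Sigma$ with $b=b_0$ outside $I$ and $|b(x)-b(y)|\le\Lambda|x-y|^\beta$ for $x,y\in I$.*

**3.2. Definition.** *With parameter set $\Sigma_0$, $\mathbb E(T)$ is the experiment of observing the stationary diffusion (1.1), and $\mathbb H(T)$ is that of observing the pair $(U,Z)$ in (1.4).*

**3.3. Theorem.** *Let $\beta>1/2$. For $T\ge2$, uniformly in $b_0\in\Sigma$,*
$$\Delta\big(\mathbb E(T),\mathbb H(T)\big)\lesssim T^{\frac14-\frac{\beta}{2\beta+1}} .$$
*In particular, the two experiments are asymptotically equivalent as $T\to\infty$.*

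**3.4. Remark.** The rate is that of Remark 3.6 in Dalalyan and Reiß (2006). The choice of weight below is explained as follows. The target $TU_y^2$ differs from $L_T^y$ by an amount of order $T^{3/4}$, and an indicator weight would pay this amount in full. We spread the discrepancy over the second half of the path, using a weight of size $1+O(T^{-1/4})$. Since (2.4) is quadratic in $\chi-w$, the cost falls to order $T^{1/2}$. On the first half the weight is essentially one, so no estimate of the drift is needed there.

**3.2. Definition of experiments.** Put $S=T/2$ and $r=T^{-\beta/(2\beta+1)}$. Lemma 5.2 provides an estimator $\hat b$, computed from $(X_t)_{t\le S}$, with
$$\hat b=b_0\text{ outside }I,\qquad|\hat b|\le C(1+D)\text{ on }I,\qquad\sup_{b\in\Sigma_0}\sup_{y\in I}\|\hat b(y)-b(y)\|_4\lesssim r . \tag{3.1}$$

In Definition 2.3 we now take
$$\Theta=\Sigma_0,\qquad V=(X_0,U),\qquad\sigma(y)=U_y\mathbb 1_I(y),$$
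where $U$ is given by (1.4) and is independent of $X_0$. To check that this is allowed, let $\theta$ be absolutely continuous on $I$ with $\theta'\in L^2(I)$. By the Cameron–Martin formula, the laws of $U$ and $U+\theta$ are mutually absolutely continuous, with Kullback–Leibler divergence
$$\frac{\sqrt T}{2}\Big(\theta(0)^2+\int_I\theta'(y)^2\,dy\Big). \tag{3.2}$$
Since $(\sqrt{\mu_b})'=b\sqrt{\mu_b}$ is continuous, the positive densities $p_b$ exist.

We shall prove the theorem along the chain $\mathbb E(T),\ \mathbb E^V,\ \mathbb F^V,\ \mathbb H(T)$. By (5.2), $\mu_b\asymp1$ on $I$. Squaring $U_y$ and using Gaussian moments therefore gives
$$\|U_y^2-\mu_b(y)\|_8\lesssim T^{-1/4},\qquad y\in I. \tag{3.3}$$

**3.3. Asymptotic results.** We begin with the middle link.

**3.5. Proposition.** *We have $\Delta(\mathbb E^V,\mathbb F^V)\lesssim T^{1/4}r+T^{-1/2}$.*

*Proof.* Set $\lambda(y)=T\sigma^2(y)$ and
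$$\kappa(y)=\Big(\frac{(\lambda(y)-L_S^y)_+}{L_S^y+1}\Big)^{1/2},\qquad e_t=\mathbb 1\{L_t^{X_t}\le2L_S^{X_t}+1\}\quad(t>S).$$
Define the progressively measurable processes
$$w_t=\begin{cases}\mathbb 1\{L_t^{X_t}\le\lambda(X_t)\},&t\le S,\\ \kappa(X_t)\,e_t,&t>S,\end{cases}\qquad\quad g_t=\mathbb 1_{\{t>S\}}(\hat b-b_0)(X_t).$$
The process $g$ is bounded. Condition (2.3) holds because, by (2.1),
$$\int_0^\infty f(X_t)w_t^2\,dt=\int f(y)\Big[\min\big(L_S^y,\lambda(y)\big)+\kappa^2(y)(L_S^y+1)\Big]dy=\int f\lambda .$$

For $t>S$ we have $(\chi_t-w_t)^2\le2(\chi_t-e_t)^2+2(1-\kappa(X_t))^2e_t$. Apply (2.1) on $[0,S]$, $[S,T]$ and $[T,\infty)$, and suppress the argument $y$. The integral in (2.4) is then seen to be at most
$$\int_Ih^2(L_S-\lambda)_+\,dy+2\int_I(b-\hat b)^2\Big[|L_T-2L_S-1|+(1-\kappa)^2(L_S+1)\Big]dy . \tag{3.4}$$

Fix $y\in I$ and put
$$m=S\mu_b(y)\asymp T,\qquad R=|\lambda-2m|+2|L_S-m|+1 .$$
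Lemma 5.1 and (3.3) yield
$$\|R\|_8\lesssim T^{3/4},\qquad\|L_T-2L_S-1\|_2\lesssim T^{1/2}.$$
Since $(L_S-\lambda)_+\le(R-m)_+\le R^8/m^7$ and $|h|\lesssim1$ on $I$, the first integral in (3.4) has mean $\lesssim T^{-1}$.

For the second integral, use $|\sqrt{z_+}-\sqrt m|\le|z-m|/\sqrt m$ with $z=L_S+1$ and with $z=\lambda-L_S$. This gives
$$(1-\kappa)^2(L_S+1)=\Big(\sqrt{L_S+1}-\sqrt{(\lambda-L_S)_+}\Big)^2\le R^2/m .$$
The bracket in (3.4) thus has $L^2$-norm $\lesssim T^{1/2}$. By the Cauchy–Schwarz inequality and (3.1), the second integral has mean $\lesssim r^2T^{1/2}$. Proposition 2.4 completes the proof. $\square$

The two outer links say that $U$ can be simulated from the path, and $X_0$ from $U$.

**3.6. Proposition.** *We have $\Delta(\mathbb E(T),\mathbb E^V)\lesssim T^{1/4}r$ and $\Delta(\mathbb F^V,\mathbb H(T))\lesssim T^{-1/4}$.*

*Proof.* The experiment $\mathbb E^V$ is $\mathbb E(T)$ with the independent observation $U$ adjoined. Define $\mu_{\hat b}$ by (1.2), and simulate $U$ as in (1.4) with $\mu_{\hat b}$ in place of $\mu_b$. Put
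$$\rho=\int_I|\hat b-b|\lesssim1,\qquad\theta=\sqrt{\mu_{\hat b}}-\sqrt{\mu_b}.$$
The exponents in (1.2) differ by at most $2\rho$ on all of $\mathbb R$, so $|\log(\mu_{\hat b}/\mu_b)|\le4\rho$. On $I$ it follows that
$$|\theta|\lesssim\rho,\qquad|\theta'|=\big|\hat b\,\theta+(\hat b-b)\sqrt{\mu_b}\big|\lesssim\rho+|\hat b-b|\quad\text{a.e.}$$
The divergence (3.2) is therefore $\lesssim\sqrt T\int_I(\hat b-b)^2$. The first bound follows from (c), Pinsker's inequality and (3.1).

In $\mathbb F^V$ the increments of $Z$ outside $I$ are independent noise and may be dropped. What remains is $\mathbb H(T)$ with the independent observation $X_0\sim\mu_b$ adjoined. Let $\bar x$ be the point of $I$ nearest to $x$. Because $b=b_0$ outside $I$,
$$\mu_b(x)=\mu_b(\bar x)\,q(x),\qquad q(x):=\mu_{b_0}(x)/\mu_{b_0}(\bar x).$$
The function $q$ is known, and $\int q\lesssim1$ by (5.1). By (3.3), the estimator $\tilde\mu(x)=U_{\bar x}^2\,q(x)$ satisfies $\mathbf E_b\int|\tilde\mu-\mu_b|\lesssim T^{-1/4}$. Dividing $\tilde\mu$ by its integral, which is almost surely positive, at most doubles the $L^1$-error. The second bound now follows from (c). $\square$

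**3.4. Proof of Theorem 3.3.** Propositions 3.5 and 3.6 and the triangle inequality give
$$\Delta\big(\mathbb E(T),\mathbb H(T)\big)\lesssim T^{1/4}r+T^{-1/4}. \tag{3.5}$$
The first term dominates, and it tends to zero because $\beta/(2\beta+1)>1/4$ for $\beta>1/2$. $\square$

## 4. EXTENSIONS

**4.1. Constructive local equivalence.** Suppose that $\mu_0>0$. Continue the observed path beyond time $T$ by simulating the diffusion with drift $b_0$. With the weight $w$ from the proof of Theorem 2.5, set
$$\tilde Z_x=\int_0^xb_0\sqrt{\mu_0}+\frac1T\int_0^\infty\frac{\mathbb 1_{[0,x]}(X_t)}{\sqrt{\mu_0(X_t)}}\,w_t\,\big(dX_t-b_0(X_t)\,dt\big),$$
where $\mathbb 1_{[0,x]}$ means $-\mathbb 1_{[x,0]}$ for $x<0$.

Under $\bar{\mathbf Q}_b$ the integrator equals $w_th(X_t)dt+dW_t^v$. By (2.3) and the argument following (2.5), $\tilde Z$ then has exactly the law (1.3). The continued path has law $\bar{\mathbf P}_b$. This randomisation therefore reproduces $\mathbb F_1$ with total variation error $\lesssim T^{1/4}\varepsilon+T^{1/2}\eta$. It is a variant of the mapping in Section 4.1 of Dalalyan and Reiß (2006).

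**4.2. Other parameter classes.** The Hölder condition entered Section 3 only through (3.1). Hence (3.5) holds for any class of drifts in $\Sigma$ that agree with $b_0$ outside $I$, and any $r$ for which an estimator based on $(X_t)_{t\le T/2}$ satisfies (3.1). Global equivalence follows whenever $r=o(T^{-1/4})$.

## 5. APPENDIX

**5.1. Moments of local time.** Fix $b\in\Sigma$, write $\mu=\mu_b$, and let $F$ be its distribution function. Integrating the inequality $b(x)\operatorname{sgn}(x)\le-\gamma+(\gamma+C(1+A))\mathbb 1_{\{|x|\le A\}}$ in (1.2) gives
$$\mu(z)\lesssim e^{-2\gamma|z-x|}\mu(x)\qquad\text{whenever }x\text{ lies between }0\text{ and }z. \tag{5.1}$$
Taking $x=0$ and integrating over $z$ shows that $\mu(0)\gtrsim1$. Also $\mu(0)\lesssim1$, because $\mu\ge e^{-4C}\mu(0)$ on $[0,1]$. Since $|b|\le C(1+D)$ on $I$, we conclude that
$$\mu(z)\lesssim e^{-2\gamma|z|}\ \text{ on }\mathbb R,\qquad\mu\asymp1\ \text{ on }I. \tag{5.2}$$
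Put $\tau(x)=1-F(x)$ for $x\ge0$ and $\tau(x)=F(x)$ for $x<0$. Integrating (5.1) over $z$ gives $\tau\lesssim\mu$.

**5.1. Lemma.** *Let $X$ be the stationary diffusion with drift $b\in\Sigma$. For all $T\ge1$ and $y\in\mathbb R$,*
$$\|L_T^y-T\mu_b(y)\|_1\lesssim\sqrt{T\mu_b(y)},\qquad\|L_T^y-T\mu_b(y)\|_8\lesssim\sqrt T .$$

*Proof.* Define
$$\psi(x)=\frac{2\mu(y)}{\mu(x)}\big(\mathbb 1_{\{x>y\}}-F(x)\big),\qquad\Psi(x)=\int_0^x\psi .$$
The function $\psi$ jumps by $2$ at $y$ and satisfies $\frac12\psi'+b\psi=-\mu(y)$ elsewhere. The Itô–Tanaka formula (Revuz and Yor 1999, Theorem VI.1.5) therefore gives
$$L_T^y-T\mu(y)=\Psi(X_T)-\Psi(X_0)-\int_0^T\psi(X_t)\,dW_t . \tag{5.3}$$

If $x$ does not lie between $0$ and $y$, then $|\psi(x)|=2\mu(y)\tau(x)/\mu(x)\lesssim\mu(y)$. If it does, then (5.1) gives $|\psi(x)|\le2\mu(y)/\mu(x)\lesssim e^{-2\gamma|y-x|}$, and so $\psi^2(x)\mu(x)\lesssim\mu(y)e^{-2\gamma|y-x|}$. Since $\mu\lesssim1$, the two cases together yield
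$$\sup|\psi|\lesssim1,\qquad\int\psi^2\mu\lesssim\mu(y).$$

The stochastic integral in (5.3) has variance $T\int\psi^2\mu\lesssim T\mu(y)$. By stationarity and Fubini's theorem,
$$\|\Psi(X_T)\|_1=\|\Psi(X_0)\|_1\le\int|\psi|\,\tau\lesssim\int|\psi|\,\mu\le\Big(\int\psi^2\mu\Big)^{1/2}\lesssim\sqrt{\mu(y)} .$$
This proves the first bound.

For the second, $\|\Psi(X_0)\|_8\lesssim\|X_0\|_8\lesssim1$ by (5.2). As $\psi$ is bounded, the Burkholder–Davis–Gundy inequality shows that the stochastic integral has $L^8$-norm $\lesssim\sqrt T$. $\square$

**5.2. An estimator in the diffusion model.** Let $T\ge2$ and $S=T/2$. Partition $I$ into $\lceil T^{1/(2\beta+1)}\rceil$ intervals of common length $\delta$. On each such interval $J$, let $\hat b$ be the projection onto $[-C(1+D),C(1+D)]$ of
$$\frac1{N_J}\int_0^S\mathbb 1_J(X_t)\,dX_t,\qquad\text{where }N_J=\int_0^S\mathbb 1_J(X_t)\,dt .$$
Put $\hat b=0$ on $J$ if $N_J=0$, and $\hat b=b_0$ outside $I$. The laws of the path are mutually absolutely continuous, so one version of the stochastic integral serves for all $b$.

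**5.2. Lemma.** *Uniformly in $b\in\Sigma_0$ and $y\in I$, we have $\|\hat b(y)-b(y)\|_4\lesssim T^{-\beta/(2\beta+1)}$.*

*Proof.* Let $y\in J$ and $n_J=S\int_J\mu_b\asymp T\delta$. Since $N_J=\int_JL_S^z\,dz$, Minkowski's inequality and Lemma 5.1 give $\|N_J-n_J\|_4\lesssim\delta\sqrt T$. The event $\{N_J<n_J/2\}$ thus has probability $\lesssim T^{-2}$, and on it the error is at most $2C(1+D)$.

Off this event, since the projection cannot increase the error,
$$|\hat b(y)-b(y)|\le\Lambda\delta^\beta+\frac2{n_J}\Big|\int_0^S\mathbb 1_J(X_t)\,dW_t\Big| .$$
By the Burkholder–Davis–Gundy inequality, the last integral has $L^4$-norm $\lesssim\|N_J\|_2^{1/2}\lesssim\sqrt{T\delta}$. Altogether,
$$\|\hat b(y)-b(y)\|_4\lesssim T^{-1/2}+\delta^\beta+(T\delta)^{-1/2}\lesssim T^{-\beta/(2\beta+1)}.\qquad\square$$

## REFERENCES

- AÏDÉKON, E., Y. HU, AND Z. SHI (2020): "An infinite-dimensional representation of the Ray–Knight theorems," arXiv:2012.01761.
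- BROWN, L. D., AND M. G. LOW (1996): "Asymptotic equivalence of nonparametric regression and white noise," *Ann. Stat.*, 24(6), 2384–2398.
- DALALYAN, A., AND M. REISS (2006): "Asymptotic statistical equivalence for scalar ergodic diffusions," *Probab. Theory Relat. Fields*, 134(2), 248–282. Statement numbers refer to the version of November 9, 2004.
- DALALYAN, A., AND M. REISS (2007): "Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case," *Probab. Theory Relat. Fields*, 137, 25–47; arXiv:math/0505053.
- DELATTRE, S., AND M. HOFFMANN (2002): "Asymptotic equivalence for a null recurrent diffusion," *Bernoulli*, 8(2), 139–174.
- GENON-CATALOT, V., AND C. LARÉDO (2014): "Asymptotic equivalence of nonparametric diffusion and Euler scheme experiments," *Ann. Stat.*, 42(3), 1145–1165; arXiv:1406.5863.
- HADAD, V., D. A. HIRSHBERG, R. ZHAN, S. WAGER, AND S. ATHEY (2021): "Confidence intervals for policy evaluation in adaptive experiments," *Proc. Natl. Acad. Sci. USA*, 118(15), e2014602118.
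- KUTOYANTS, Y. (2003): *Statistical Inference for Ergodic Diffusion Processes.* Springer Series in Statistics.
- LIPTSER, R. S., AND A. N. SHIRYAEV (2001): *Statistics of Random Processes. I: General Theory.* 2nd ed. Berlin: Springer.
- NUSSBAUM, M. (1996): "Asymptotic equivalence of density estimation and Gaussian white noise," *Ann. Stat.*, 24(6), 2399–2430.
- REVUZ, D., AND M. YOR (1999): *Continuous Martingales and Brownian Motion.* 3rd ed. Berlin: Springer.
- STRASSER, H. (1985): *Mathematical Theory of Statistics.* Berlin: Walter de Gruyter.
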